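# A Zero-Sum Game Determines the Label Complexity of Robust Pool-based Active Learning over Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to one logarithmic factor, how many labels are needed for certified robust prediction on a pool of $n$ examples. The result holds for every pool, every uncertainty set and every convex model of the conditional label probabilities. The answer is the value $\tau$ of a one-round zero-sum game. Up to an arbitrarily small constant relative change in accuracy, every adaptive learner needs $\Omega(\tau)$ labels, and an algorithm built from convex programs needs $\tau$ times a logarithm. Earlier general bounds multiply such a value by the entropy of the model or of the set of answers. Ours contains neither, so learning a convex model is essentially no harder than checking a proposed answer. For classification under arbitrary reweighting of the pool, no certificate is required and no accuracy is lost. As an application, we show that $\widetilde\Theta(\alpha^{-2-k/2})$ labels are necessary and sufficient to estimate a Lipschitz convex function of $k$ variables to uniform accuracy $\alpha$. Non-adaptive sampling needs $\Omega(\alpha^{-2-k})$.

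## 1 Introduction

A passive learner receives labeled examples that it did not choose. In pool-based active learning (PAL), the learner sees $n$ unlabeled examples and decides which labels to buy. This freedom matters most when predictions must remain accurate after the pool is reweighted, since a few overlooked examples can then dominate the risk.

Zhu, Li, Wang, Gong and Yang [1] formulated this problem as a game against an adversary who reweights the pool. Their algorithm imputes the unknown label probabilities from its current model, maintains multiplicative weights over the examples, and draws queries from those weights. Their analysis concerns convergence under a correctly specified model and does not bound the number of labels that the problem requires. It is therefore natural to ask whether a game played on imputed labels can select queries optimally.

The difficulty is that a query distribution is good only if the imputation behind it is adequate. The usual remedy is to make the imputation accurate. This multiplies the label complexity by the entropy of the model, which can cancel the entire benefit of active learning.

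We show that accuracy is unnecessary. It is enough that the imputation withstand a small family of bets, one for each example and each range of its label probability. For a convex model, each bet can be chosen to profit under all distributions consistent with its claim. This leads to three results.

1. One game characterizes the label complexity of certified robust prediction up to a logarithm, for every uncertainty set (Theorems 1 and 2). For a union of $M$ convex models, $M$ enters only inside that logarithm.
2. Under arbitrary reweighting, the characterization applies to ordinary classification with no loss in accuracy (Corollary 3). The logarithmic dependence on both $n$ and $M$ is necessary (Proposition 4).
3. The characterization gives the optimal rate, up to a logarithm, for active uniform estimation of convex functions in every fixed dimension (Theorem 5).

## 2 Related Work

General bounds for adaptive sampling fall into four groups, based on teaching, sequential design, decision-estimation coefficients and convex testing.

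Teaching and splitting parameters measure the cost of refuting a wrong hypothesis [2, 3, 4]. The corresponding upper bounds multiply this cost by the dimension or log-cardinality of the class. The competitive algorithm of Price and Zhou [5] has such a factor, and its logistic counterpart [6] loses powers of the dimension.

Sequential design originates with Chernoff [7], who samples according to a game centered at the current estimate. Our game is of this type. Such methods are optimal as the failure probability tends to zero [8]. Their general non-asymptotic guarantees contain terms polynomial in the number of arms [9], which here is the size of the pool.

Decision-estimation bounds pay for the entropy of the model or, for convex models, for the size of the decision space [10, 11]. Closest to our work are Chen and Rakhlin [12] and Liu, Wei and Zimmert [13]. They group distributions into convex sets and pay the logarithm of the number of sets. We use that principle too. If each set has to determine a correct answer for the whole pool, however, their number is at least a packing number of the model. Our sets overlap, and each concerns a single example. The truth lies in $n$ of them at once, and the answer is assembled coordinate by coordinate.

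For a fixed design, two-point tests characterize the estimation of linear functionals over convex models [14, 15] and the length of adaptive confidence intervals [16]. Adaptive designs can do much better on asymmetric models. Sharp results are known in special cases, including convex regression in one variable [17] and shape-constrained thresholding on a line [18].

Our guarantee covers adaptive designs and all convex models, with no entropy term. The imputation step is a form of defensive forecasting [19]. We implement it by solving an expected variational inequality [20] with online gradient ascent [21].

## 3 A Game for Optimal Robust PAL

Subsection 3.1 defines the problem and the game. Subsection 3.2 gives the algorithm, subsection 3.3 its guarantees, and subsection 3.4 its implementation and scope. All proofs are in the supplement.

### 3.1 Preliminaries and The Basic Idea

The pool is $[n]=\{1,\dots,n\}$, and $\eta\in[0,1]^n$ is the unknown vector of label probabilities. Each query at $j$ returns an independent label $Y\sim\mathrm{Bernoulli}(\eta_j)$. Repeated queries are allowed and are counted.

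An *uncertainty set* $\mathcal P$ is any nonempty compact set of distributions on $[n]$, for example a divergence ball. For $r\ge0$, write
$$\|r\|_{\mathcal P}=\max_{p\in\mathcal P}\sum_i p_ir_i .$$
This function is monotone, convex and positively homogeneous.

Fix a finite grid $\Theta\subset[0,1]$ containing $0$ and $1$. Let $\mathcal I$ be the set of nonempty closed intervals with endpoints in $\Theta$. Let $\kappa:\mathcal I\to[0,\infty)$ be nondecreasing under inclusion. A *band* $(I_1,\dots,I_n)\in\mathcal I^n$ has *cost* $\|(\kappa(I_i))_i\|_{\mathcal P}$, and it *covers* $\eta$ if $\eta_i\in I_i$ for all $i$.

Two choices of $\kappa$ connect bands to robust learning with a loss $\ell\in[0,1]$.

- Let $\kappa(I)$ be half the length of $I$. Take a covering band of cost $\varepsilon$, and substitute its midpoints for $\eta$ in the objective $\max_{p\in\mathcal P}\sum_ip_i\mathrm E_{Y|x_i}\ell(w;x_i,Y)$ of [1]. The objective changes by at most $\varepsilon$ for every $w$, so its new minimizer is $2\varepsilon$-optimal.
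- Let $\kappa(I)=\inf_a\max_{s\in I}\mathrm{reg}(a,s)$, where $\mathrm{reg}(a,s)$ is the excess conditional loss of prediction $a$ at label probability $s$. This excess is convex in $s$, so its sublevel sets are intervals. Up to rounding to the grid, a band is then the same as a list of predictions with *certificates* $r_i\ge\mathrm{reg}(a_i,\eta_i)$, and its cost is $\|r\|_{\mathcal P}$.

We distinguish the model that is trusted from the model that is used for imputation.

**Assumption.** The trusted model $F\subseteq[0,1]^n$ is a union of $M$ nonempty convex sets $F_1,\dots,F_M$. The imputation model $G\subseteq[0,1]^n$ is nonempty, compact and convex.

The main case is $M=1$ and $G=F$.

An *$(\varepsilon,\delta)$-learner with budget $Q\ge1$* is a randomized algorithm that makes at most $Q$ adaptive queries. It then either gives up or returns a band of cost at most $\varepsilon$. We require that:

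- for every $\eta\in F$, it returns a band that fails to cover $\eta$ with probability at most $\delta$;
- for every $\eta\in G$, it gives up with probability at most $\delta$.

Let $Q(\varepsilon,\delta)$ be the least possible budget.

For $s,t\in[0,1]$, put $V(s,t)=s+t-2st$. This equals $\mathrm E|Y-s|$ for $Y\sim\mathrm{Bernoulli}(t)$, so $|s-t|\le V(s,t)\le1$. For a query distribution $\mu$, define
$$D_\mu(f,g)=\sum_j\mu_j\frac{(f_j-g_j)^2}{V(f_j,g_j)}\ \ge\ \sum_j\mu_j(f_j-g_j)^2, \tag{1}$$
with $0/0=0$ throughout. For a distribution $\lambda$ on $\mathcal I$, let $\mathrm{miss}(\lambda,s)=\lambda\{I:s\notin I\}$.

**The game.** An imputation $f\in G$ is announced. The learner chooses $\mu$ and distributions $\lambda_1,\dots,\lambda_n$ on $\mathcal I$, subject to $\|(\mathrm E_{\lambda_i}\kappa)_i\|_{\mathcal P}\le\varepsilon$. The adversary chooses $g\in F$ and an example $i$. It wants the interval at $i$ to be wrong under $g$, while $g$ is hard to distinguish from $f$. Define
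$$\tau_\varepsilon(f)=\max\Big\{1,\ \min_{\mu,\lambda}\ \sup_{g\in F,\ i\in[n]}\frac{\mathrm{miss}(\lambda_i,g_i)}{D_\mu(f,g)}\Big\},\qquad \tau_\varepsilon=\sup_{f\in G}\tau_\varepsilon(f). \tag{2}$$
The value is infinite if the learner has no admissible move. When it is finite, the minimum is attained by compactness, and we fix a minimizer $(\mu^f,\lambda^f)$.

### 3.2 The Algorithmic Framework

Split $[0,1]$ into the points of $\Theta$ and the open gaps between consecutive points. A *cell* is a nonempty set
$$E=\{g\in F_m:\ g_i\in c\},$$
indexed by $m\in[M]$, $i\in[n]$ and a piece $c$ of this partition. Cells are convex, and $\mathrm{miss}(\lambda_i,g_i)$ is constant on a cell with index $i$. The number of cells is $N\le2Mn|\Theta|$.

Each cell holds a weight and bets against the imputation. A bet $\beta$ multiplies the weight by $1+\beta_j(Y-f_j)$ when example $j$ is queried.

**Lemma 1.** *For every $f$, $\mu$ and nonempty convex $E\subseteq[0,1]^n$, there is $\beta\in[-\frac12,\frac12]^n$ such that, for all $\eta\in E$,*
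$$\mathrm E_{j\sim\mu,\ Y\sim\mathrm{Bernoulli}(\eta_j)}\Big[\frac1{1+\beta_j(Y-f_j)}\Big]\le1-\frac18\inf_{g\in E}D_\mu(f,g).$$

Let $\beta^{f,E}$ be this bet for $\mu=\mu^f$. Given positive weights $W_E$, define
$$S_j(f)=\mu^f_j\,\frac{\sum_EW_E\,\beta_j^{f,E}}{\sum_EW_E}. \tag{3}$$
If $f$ is imputed, the expected relative growth of the total weight is $\langle S(f),\eta-f\rangle$. A random imputation can make this small without knowledge of $\eta$. Below, $\Pi_G$ is Euclidean projection onto $G$.

**Lemma 2.** *Let $t\ge1$ be an integer, $L=nt^4$, $f^1\in G$, and $f^{s+1}=\Pi_G[f^s+2t^{-2}S(f^s)]$. Then, for all $\eta\in G$,*
$$\frac1L\sum_{s=1}^L\langle S(f^s),\eta-f^s\rangle\le\frac1{2t^2}.$$

The last ingredient converts a distribution over intervals into a single interval.

**Lemma 3.** *Let $0<\gamma<\frac12$. Every distribution $\lambda$ on $\mathcal I$ has a rounding $R_\gamma(\lambda)\in\mathcal I$ that contains all $s$ with $\mathrm{miss}(\lambda,s)\le\gamma$ and satisfies $\kappa(R_\gamma(\lambda))\le\mathrm E_\lambda\kappa/(1-2\gamma)$.*

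**Algorithm 1: Robust PAL with Defensive Imputation**

1. **Input:** $\varepsilon,\gamma,\delta$. Set $\Lambda=8\ln(3Nn/\delta^2)$, and $W_E=1$ for all cells.
2. **For** $t=1,2,\dots$:
   - (a) Compute $f^1,\dots,f^L$ as in Lemma 2, and draw $f_t$ uniformly from this list.
   - (b) Draw $j_t\sim\mu^{f_t}$ and query its label $Y_t$.
   - (c) Multiply each $W_E$ by $1+\beta^{f_t,E}_{j_t}(Y_t-f_{t,j_t})$.
   - (d) Set $v_t=1/\tau_\varepsilon(f_t)$. Leave the loop if $\sum_{s\le t}v_s\ge\Lambda/\gamma$.
3. Give up if $\sum_EW_E>3N/\delta$.
4. Otherwise **output** $I_i=R_\gamma(\bar\lambda_i)$, where $\bar\lambda_i=\sum_tv_t\lambda_i^{f_t}\big/\sum_tv_t$.

The algorithm does not need to know $\tau_\varepsilon$, and no single round has to produce a correct band. If the interval at example $i$ is often wrong, then the true cell at $i$ gains weight. Step (a) keeps the total weight from growing appreciably. Hence each example is treated correctly in most rounds, which is all that the rounding requires.

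### 3.3 Theoretical Analysis

Fix $\varepsilon\ge0$ and $0<\gamma<\frac12$, and write $\varepsilon'=\varepsilon/(1-2\gamma)$.

**Theorem 1.** *Suppose $\tau_\varepsilon<\infty$ and $0<\delta<1$. Algorithm 1 is an $(\varepsilon',\delta)$-learner, and*
$$Q(\varepsilon',\delta)\le\Big\lceil\frac{8\,\tau_\varepsilon}{\gamma}\ln\frac{6Mn^2|\Theta|}{\delta^2}\Big\rceil .$$

**Theorem 2.** *For every $\delta\le\gamma/5$,*
$$Q(\varepsilon,\delta)\ge\frac{\gamma}{200}\,\tau_{\varepsilon'}.$$

**Remark:** Let $F$ be compact and convex. A learner with $G=\{f\}$ has been told the answer and only has to verify it. Apply Theorem 2 to each such learner, and Theorem 1 with $G=F$. Up to the stated change in accuracy, learning from scratch costs only a logarithmic factor more than the hardest verification. Also, the coverage guarantee does not require $\eta\in G$. A wrong imputation model may cause the algorithm to give up, but it does not invalidate the certificate.

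Under arbitrary reweighting, certificates come for free. For $0<\alpha<1$, let $Q_{\max}(\alpha,\delta)\ge1$ be the least budget for the following task. For every $\eta\in F$, with probability at least $1-\delta$, the learner must classify the pool so that its error exceeds the Bayes error by at most $\alpha$ under *every* distribution on the pool.

To express this task as a game, let $\mathcal P$ be the simplex and $\Theta=\{0,\frac{1-\alpha}2,\frac{1+\alpha}2,1\}$. Set $\kappa(I)=0$ if $I\subseteq[0,\frac{1+\alpha}2]$ or $I\subseteq[\frac{1-\alpha}2,1]$, and $\kappa(I)=1$ otherwise. Let $\tau$ be the value (2) at $\varepsilon=0$, for any compact convex $G$ with $F\subseteq G\subseteq[0,1]^n$.

**Corollary 3.** *For $\delta\le1/20$,*
$$\tau/800\le Q_{\max}(\alpha,\delta)\le O\big(\tau\log(2Mn/\delta)\big).$$

**Remark:** This also bounds uncertified learning over a KL ball of radius $\rho$ around the uniform distribution. Mixing a point mass into the uniform distribution with weight $a=\min\{1,\rho/\ln n\}$ stays inside the ball. Therefore $a\|r\|_\infty\le\|r\|_{\mathcal P}\le\|r\|_\infty$. For $\alpha<a$, the budget needed for excess error $\alpha$ under every distribution in the ball lies between $Q_{\max}(\alpha/a,\delta)$ and $Q_{\max}(\alpha,\delta)$.

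### 3.4 Implementation and Extension

**Computation.** The condition $\tau_\varepsilon(f)\le b$, for $b\ge1$, asks for $(\mu,\lambda)$ satisfying the cost constraint and one constraint per cell. That constraint bounds the cell's miss probability, which is linear in $\lambda$, by $b\inf_{g\in E}D_\mu(f,g)$, which is concave in $\mu$. This is a convex feasibility problem. The infimum is itself a convex minimization, because each term of (1) is a square divided by an affine function of $g$.

Doubling $b$ finds the value within a factor of two, at the price of twice as many labels. Each bet solves the convex-concave problem in the proof of Lemma 1. A run of $T$ rounds visits at most $nT^5$ imputations, and never enumerates a cover of $F$.

**Several imputation models.** Given $G_1,\dots,G_J$, interleave $J$ copies of the algorithm with confidence parameter $\delta/J$, and return the first band produced. With high probability, the number of labels is at most $J$ times the best bound among the models containing $\eta$.

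**Scope.** For small uncertainty sets, we characterize certified prediction only, and certificates can be expensive. For example, if $\sum_i\eta_i\le1$, predicting $0$ has average error at most $1/n$ without any labels, whereas pointwise certificates must exclude most unit vectors. We also note that the logistic model assumed in [1] is not convex in $\eta$. It can be enclosed in a union of small boxes, but its dimension then returns through $\log M$.

## 4 Examples

Corollary 3 applies with $M=1$ to linear probability models, kernel balls, mixtures of arbitrary classifiers, and monotonicity or Lipschitz constraints. It also applies to all vectors within uniform distance $\sigma$ of such a model. For misspecified linear models, whose worst case is studied in [22], it thus identifies the label complexity for each feature matrix and each $\sigma$, up to a logarithm. We now examine the sharpness of the bounds and compute one game explicitly.

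### 4.1 Necessity of the Logarithm

**Proposition 4.** *Let $\alpha=1/2$ and $\delta=1/20$.*

*(a) For the convex model $F=G$ of nondecreasing vectors, $\tau\le32$ and $Q_{\max}\ge\log_2n-1$.*

*(b) There is a model of $M=2^{\Omega(n)}$ points for which, with $G=[0,1]^n$, we have $\tau\le64$ and $Q_{\max}\ge\log_2M-1$.*

In particular, without convexity the game can underestimate the label complexity by a factor of order $n$.

### 4.2 Active Learning of Convex Functions

Let the pool lie in $X=[0,1]^k$. Let $F$ consist of the restrictions to the pool of all convex, 1-Lipschitz functions $X\to[0,1]$. Distances are Euclidean.

**Theorem 5.** *Fix $k$ and let $\alpha$ be sufficiently small. Suppose every point of $X$ is within $\alpha/(32k+16)$ of the pool. Consider finding $\hat\eta$ with $\|\hat\eta-\eta\|_\infty\le\alpha$, with probability at least $0.9$ for every $\eta\in F$.*

*(a) Algorithm 1 does so with $O_k(\alpha^{-2-k/2}\log(n/\alpha))$ labels.*

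*(b) Every learner needs $\Omega_k(\alpha^{-2-k/2})$ labels.*

*(c) Every non-adaptive learner needs $\Omega_k(\alpha^{-2-k})$ labels.*

**Remark:** The case $k=1$ was studied in [17]. We know of no earlier matching bounds for $k\ge2$. The metric entropy of this class is of order $\alpha^{-k/2}$ [23]. A bound of the form "game value times entropy" would therefore give $\alpha^{-2-k}$ and show no benefit from adaptivity.

## 5 Conclusions

A game played on imputed labels selects queries optimally, up to a logarithm, for certified robust prediction over every convex model and every uncertainty set. The imputations only have to withstand bets about individual examples, which is why the entropy of the model does not appear. Characterizing uncertified prediction for small uncertainty sets remains open.

## Supplement

### A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Define
$$\Psi(\beta,g)=\sum_j\mu_j\big[\beta_j(g_j-f_j)-2\beta_j^2V(f_j,g_j)\big].$$
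This function is continuous, concave in $\beta$ and affine in $g$. For fixed $g$, it is maximized at $\beta_j=(g_j-f_j)/(4V(f_j,g_j))\in[-\frac14,\frac14]$, with value $D_\mu(f,g)/8$.

The cube $[-\frac12,\frac12]^n$ is compact and convex, and $E$ is convex. By Sion's minimax theorem, a single $\beta$ in the cube satisfies
$$\Psi(\beta,\eta)\ge\tfrac18\inf_{g\in E}D_\mu(f,g)\qquad\text{for all }\eta\in E.$$

Put $z=\beta_j(Y-f_j)$. Since $|z|\le\frac12$, we have $1/(1+z)\le1-z+2z^2$. Moreover, $\mathrm E(Y-f_j)^2\le V(f_j,\eta_j)$. Hence $\mathrm E[1/(1+z)]\le1-\Psi(\beta,\eta)$. ∎

**Proof of Lemma 2.** By (3), $\|S(f)\|_2\le\|S(f)\|_1\le\frac12$. Put $h=2/t^2$. Projection onto $G$ does not increase the distance to $\eta$, so
$$\|f^{s+1}-\eta\|_2^2\le\|f^s-\eta\|_2^2-2h\langle S(f^s),\eta-f^s\rangle+h^2/4 .$$
Sum over $s$ and use $\|f^1-\eta\|_2^2\le n$. The required average is at most $n/(2hL)+h/8=1/(2t^2)$. No continuity of $S$ is needed. ∎

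**Proof of Lemma 3.** Let $C=\{s:\mathrm{miss}(\lambda,s)\le\gamma\}$. If $C$ is empty, choose the cheapest interval in the support of $\lambda$.

Suppose $C$ is nonempty. An interval of $\mathcal I$ that meets an open gap of $\Theta$ contains the closure of that gap. Thus $a=\min C$ and $b=\max C$ exist and belong to $\Theta$. Set $R_\gamma(\lambda)=[a,b]$. A random $I\sim\lambda$ contains both $a$ and $b$ with probability at least $1-2\gamma$. Since $\kappa$ is monotone and nonnegative, $\mathrm E_\lambda\kappa\ge(1-2\gamma)\kappa([a,b])$. ∎

### B. Proof of Theorem 1

**Budget and cost.** Each $v_t$ is at least $1/\tau_\varepsilon$, so the stopping time satisfies $T\le\lceil\tau_\varepsilon\Lambda/\gamma\rceil$. Together with $N\le2Mn|\Theta|$, this gives the stated budget. Convexity of $\|\cdot\|_{\mathcal P}$ gives $\|(\mathrm E_{\bar\lambda_i}\kappa)_i\|_{\mathcal P}\le\varepsilon$. By Lemma 3, every returned band has cost at most $\varepsilon'$.

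**Giving up.** Let $\eta\in G$, and let $W_t$ be the total weight after round $t$. Averaging over $f_t$, $j_t$ and $Y_t$, and applying Lemma 2,
$$\mathrm E[W_t\mid\text{past}]=W_{t-1}\Big(1+\frac1L\sum_s\langle S(f^s),\eta-f^s\rangle\Big)\le W_{t-1}\Big(1+\frac1{2t^2}\Big).$$
We have $W_0=N$ and $\prod_t(1+1/(2t^2))\le e^{\pi^2/12}<3$. Optional stopping at the bounded time $T$ gives $\mathrm EW_T\le3N$. By Markov's inequality, the algorithm gives up with probability at most $\delta$.

**Coverage.** Let $\eta\in F$. For each $i$, fix a cell $E_i$ with index $i$ that contains $\eta$. Put $m_{t,i}=\mathrm{miss}(\lambda_i^{f_t},\eta_i)$. The miss probability is constant on $E_i$, so (2) implies
$$\inf_{g\in E_i}D_{\mu^{f_t}}(f_t,g)\ge v_tm_{t,i}.$$
Condition on the past and on $f_t$. By Lemma 1 and $1-x\le e^{-x}$, the process
$$U_{t,i}=\frac{\exp\big(\frac18\sum_{s\le t}v_sm_{s,i}\big)}{W_{E_i,t}}$$
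is a nonnegative supermartingale starting at $1$. Optional stopping, Markov's inequality and a union bound show that, with probability at least $1-\delta$, we have $U_{T,i}\le n/\delta$ for all $i$.

Suppose this event holds and the algorithm does not give up. Then $W_{E_i,T}\le3N/\delta$, and consequently
$$\sum_{t\le T}v_tm_{t,i}\le8\ln(3Nn/\delta^2)=\Lambda\le\gamma\sum_{t\le T}v_t .$$
Thus $\mathrm{miss}(\bar\lambda_i,\eta_i)\le\gamma$ for every $i$, and Lemma 3 gives $\eta_i\in I_i$. ∎

### C. Proofs of Theorem 2 and Corollary 3

We use a Hellinger-type change of measure for adaptive sampling. Inequalities of this kind appear in [10], and we include a direct proof.

**Lemma 4.** *Suppose an algorithm makes exactly $Q$ queries. Let $Q\mu_j$ be its expected number of queries at $j$ under $f$. For every $g$ and every event $A$ determined by its coins and observations,*
$$\Pr_f(A)\le3\Pr_g(A)+56\,Q\,D_\mu(f,g).$$

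*Proof.* At step $t$, let $p_t$ and $q_t$ be the label distributions of the queried example under $f$ and $g$. Put
$$X_t=\frac{q_t(Y_t)-p_t(Y_t)}{q_t(Y_t)+p_t(Y_t)},\qquad \Delta_t=\sum_{y\in\{0,1\}}\frac{(q_t(y)-p_t(y))^2}{q_t(y)+p_t(y)}.$$
Write $p_t=\frac12(p_t+q_t)-\frac12(q_t-p_t)$. Under $f$, conditionally on the past and the query, $X_t$ then has mean $-\Delta_t/2$. Its second moment is at most $\Delta_t$.

If the queried example is $j$, direct calculation gives
$$\Delta_t=\frac{(f_j-g_j)^2}{V(f_j,g_j)-(f_j-g_j)^2/2}\le\frac{2(f_j-g_j)^2}{V(f_j,g_j)}.$$
Therefore $B:=\mathrm E_f\sum_t\Delta_t\le2QD_\mu(f,g)$. By Markov's inequality, and by Chebyshev's inequality for a martingale, the event
$$\sum_tX_t^2<\tfrac19,\qquad\sum_t\Delta_t<\tfrac13,\qquad\sum_t(X_t+\Delta_t/2)>-\tfrac14$$
fails under $f$ with probability at most $(9+3+16)B$.

On this event, $|X_t|<\frac13$ for all $t$. Since $\ln\frac{1+x}{1-x}\ge2x-x^2$ for $|x|\le\frac13$, the likelihood ratio satisfies
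$$\ln\prod_t\frac{q_t(Y_t)}{p_t(Y_t)}\ge2\sum_tX_t-\sum_tX_t^2>-\tfrac12-\tfrac13-\tfrac19>-\ln3 .$$
Hence $\Pr_f(A)\le3\Pr_g(A)+28B$. ∎

**Proof of Theorem 2.** Take an $(\varepsilon,\delta)$-learner with budget $Q$, and pad its run to exactly $Q$ queries. Fix $f\in G$, and define $\mu$ as in Lemma 4. Let $\lambda_i$ be the law of its $i$-th interval under $f$, conditioned on not giving up.

Every returned band has cost at most $\varepsilon$, so $\|(\mathrm E_{\lambda_i}\kappa)_i\|_{\mathcal P}\le\varepsilon$. By Lemma 3, the point masses at $J_i=R_\gamma(\lambda_i)$ form an admissible move at cost $\varepsilon'$.

Suppose $g\in F$ and $g_i\notin J_i$. Then $\mathrm{miss}(\lambda_i,g_i)>\gamma$. Let $A$ be the event that the learner returns a band whose $i$-th interval misses $g_i$. We have $\Pr_f(A)\ge(1-\delta)\gamma$ and $\Pr_g(A)\le\delta$. Since $\delta\le\gamma/5<1/10$, Lemma 4 gives
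$$56\,Q\,D_\mu(f,g)\ge0.9\gamma-0.6\gamma=0.3\gamma .$$
The payoff of $(g,i)$ in (2) is therefore at most $200Q/\gamma$. If $g_i\in J_i$, the payoff is zero. Hence $\tau_{\varepsilon'}(f)\le200Q/\gamma$ for every $f\in G$. ∎

**Proof of Corollary 3.** The excess error is at most $\alpha$ under every distribution exactly when it is at most $\alpha$ at every example. For prediction $0$, this means $\eta_i\le\frac{1+\alpha}2$. For prediction $1$, it means $\eta_i\ge\frac{1-\alpha}2$.

A learner for the classification task thus yields a $(0,\delta)$-learner that never gives up. Conversely, a $(0,\delta/2)$-learner solves the classification task with failure probability at most $\delta$, because $F\subseteq G$. Apply Theorems 1 and 2 with $\varepsilon=\varepsilon'=0$ and $\gamma=1/4$. ∎

### D. Proof of Proposition 4

Suppose $F$ contains $K$ vectors in $\{0,1\}^n$. Each output is correct for at most one of them. Once its coins are fixed, a learner with budget $Q$ has at most $2^Q$ outputs. Its average success probability is therefore at most $2^Q/K$, which gives $Q_{\max}\ge\log_2K-1$.

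(a) There are $n+1$ nondecreasing binary vectors, which proves the lower bound.

Given $f\in F$, let $j$ be the last index with $f_j\le1/2$, or $0$ if there is none. Predict $0$ up to $j$ and $1$ afterwards. Let $\mu$ be uniform on $\{j,j+1\}\cap[n]$. If a prediction has excess error above $1/2$ under $g\in F$, monotonicity gives $g_j>3/4$ or $g_{j+1}<1/4$. By (1), $D_\mu(f,g)\ge1/32$.

(b) By the Gilbert–Varshamov bound, there is a set $F\subseteq\{0,1\}^n$ of size $2^{\Omega(n)}$ with pairwise Hamming distances at least $n/4$.

Given $f\in[0,1]^n$, predict a member of $F$ nearest to $f$ in $\ell_1$, and let $\mu$ be uniform. Every other $g\in F$ has $\|g-f\|_1\ge n/8$. By (1) and the Cauchy–Schwarz inequality, $D_\mu(f,g)\ge1/64$. ∎

### E. Proof of Theorem 5

The next lemma adapts the classical approximation arguments of [24, 25]. It also uses Minkowski's centroid theorem: if $C$ is compact and convex, has dimension at most $k$ and has centroid $c$, then $c+(c-x)/k\in C$ for all $x\in C$.

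**Lemma 5.** *Let $f$ be convex and 1-Lipschitz on $X$, and let $0<\zeta\le1$. There is a set $Z\subset X$ of $O_k(\zeta^{-k/2})$ points with the following property. Every convex 1-Lipschitz $g$ with $|g-f|\le3\zeta$ on $Z$ satisfies $|g-f|\le(8k+4)\zeta$ on $X$.*

*Proof.* Subgradients are taken relative to $X$. Both $f$ and $g$ have a subgradient of norm at most $1$ at every point.

Take a $\sqrt\zeta$-net of $[-1,2]^k$ with $O_k(\zeta^{-k/2})$ points. For each net point $v$, let $z_v$ minimize $f(z)+\|z-v\|^2/2$ over $X$. Then $s_v=v-z_v\in\partial f(z_v)$. Define
$$b_v(x)=f(z_v)+\langle s_v,x-z_v\rangle,\qquad C_v=\{x\in X:f(x)\le b_v(x)+\zeta\}.$$
Each $C_v$ is nonempty, compact and convex. Let $c_v$ be its centroid, and let $Z$ consist of all the points $z_v$ and $c_v$.

Suppose $\xi\in\partial f(x)$ and $\|\xi\|\le1$. Choose $v$ within $\sqrt\zeta$ of $x+\xi$. Then
$$[f(x)-b_v(x)]+[f(z_v)-f(x)-\langle\xi,z_v-x\rangle]=\langle s_v-\xi,z_v-x\rangle\le\tfrac14\|v-x-\xi\|^2\le\zeta. \tag{4}$$
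Both brackets are nonnegative, so each is at most $\zeta$. In particular, the sets $C_v$ cover $X$.

To bound $g$ from above, fix $x_0\in X$. Let $a$ be an affine minorant of $g$ that touches it at $x_0$ and has slope $\xi$ with $\|\xi\|\le1$. Let $x$ maximize $a-f$ on $X$, so that $\xi\in\partial f(x)$. The second bracket in (4) gives
$$g(x_0)-f(x_0)\le a(x)-f(x)\le a(z_v)-f(z_v)+\zeta\le4\zeta .$$

To bound $g$ from below, let $x\in C_v$ and put $x'=c_v+(c_v-x)/k\in C_v$. Then $c_v=(x+kx')/(k+1)$, and $b_v\le f\le b_v+\zeta$ on $C_v$. Convexity and the upper bound give
$$g(x)\ge(k+1)g(c_v)-kg(x')\ge(k+1)(b_v(c_v)-3\zeta)-k(b_v(x')+5\zeta).$$
The right side equals $b_v(x)-(8k+3)\zeta$, which is at least $f(x)-(8k+4)\zeta$. ∎

**Proof of (a).** Put $\varepsilon=\alpha/4$ and $\zeta=\varepsilon/(8k+4)$, so that the pool is $\zeta$-dense. Let $G=F$, which is compact and convex. Let $\mathcal P$ be the simplex and $\kappa$ be half the length. Let $\Theta$ consist of $1$ and the multiples of $\varepsilon$ in $[0,1]$.

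Given $f\in F$, extend it to a convex 1-Lipschitz function on $X$ and apply Lemma 5. Move each point of $Z$ to a nearest pool point, obtaining $Z'$. Let $\mu$ be uniform on $Z'$. Let $I_i$ be the smallest interval of $\mathcal I$ containing $[f_i-\varepsilon,f_i+\varepsilon]\cap[0,1]$. This band has cost at most $2\varepsilon$.

If $g\in F$ has $|g-f|\le\zeta$ on $Z'$, then $|g-f|\le3\zeta$ on $Z$ by the Lipschitz property. Lemma 5 then shows that the band covers $g$. Thus every uncovered $g$ has $D_\mu(f,g)\ge\zeta^2/|Z'|$, and
$$\tau_{2\varepsilon}=O_k(\alpha^{-2-k/2}).$$
Apply Theorem 1 at cost $2\varepsilon$, with $\gamma=1/4$ and $\delta=1/20$. With probability at least $0.9$, it returns a covering band of cost at most $4\varepsilon=\alpha$. Take its midpoints as $\hat\eta$.

**Proof of (b).** Let $f(x)=\frac14+\|x\|^2/(4k)$. For a pool point $z$, define
$$g_z(x)=\max\{f(x),\ f(z)+\langle\nabla f(z),x-z\rangle+3\alpha\}.$$
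Both functions belong to the model. The difference $g_z-f$ lies in $[0,3\alpha]$, equals $3\alpha$ at $z$, and vanishes outside the ball $B_z$ of radius $\sqrt{12k\alpha}$ around $z$. Since $f\in[\frac14,\frac12]$, we have $V(f,g_z)\ge\frac14$. Hence
$$D_\mu(f,g_z)\le36\alpha^2\mu(B_z).$$

Let $\mu$ be the learner's query distribution under $f$. The event $\|\hat\eta-f\|_\infty\le\alpha$ has probability at least $0.9$ under $f$ and at most $0.1$ under $g_z$. By Lemma 4,
$$56\cdot36\,Q\,\alpha^2\mu(B_z)\ge0.6 . \tag{5}$$
By density, there are $\Omega_k(\alpha^{-k/2})$ pool points with disjoint balls $B_z$. Summing (5) over them proves the bound.

**Proof of (c).** Use the pairs
$$f_z(x)=\tfrac14+\frac{\|x-z\|}{4\sqrt k},\qquad g_z=\max\{f_z,\ \tfrac14+3\alpha\}.$$
The argument for (5) applies to each pair, now with $B_z$ of radius $12\sqrt k\,\alpha$. For a non-adaptive learner, $\mu$ is the same for all pairs. There are $\Omega_k(\alpha^{-k})$ disjoint balls of this radius centered at pool points. Summing (5) over them gives $Q=\Omega_k(\alpha^{-2-k})$. ∎
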